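\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Leta}{L^{(\eta)}}
\newcommand{\Lhat}{\widehat{L^{(\eta)}}}
\newcommand{\Sinv}{\Sigma^{-1}}
\newcommand{\Shat}{\widehat{\Sigma^{-1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Network recovery from Gaussian Free Fields]
{A Short Proof of Network Recovery from Gaussian Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the Fourier analytic estimator of Ghosh, Mukherjee, Tran and
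Gangopadhyay for a network observed through samples of a Gaussian Free Field.
We give a short proof of their two guarantees: the parametric rate on an
arbitrary weighted network, and the sample complexity $d^4p^{-2}\log d$ on the
Erd\H{o}s--R\'enyi graph $G(d,p)$ above the connectivity threshold. One
application of the bounded differences inequality replaces the entrywise tail
analysis, and a count of spanning forests with two components replaces the
spectral theory of sparse random matrices. The argument reaches every
$p\ge(1+\gamma)(\log d)/d$ and gives an error bound smaller by a factor $p^2$.
It also makes explicit a dependence on the mass which is tacit in the original
and cannot be removed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian Free Fields}
Let $G$ be a graph on $\{1,\dots,d\}$, $d\ge2$, with positive edge weights
$w_{ij}$. Its Laplacian $L$ is the symmetric matrix of the quadratic form
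$\sum_{\{i,j\}\in E(G)}w_{ij}(f_i-f_j)^2$, and we denote its eigenvalues by
$\lambda_1\ge\dots\ge\lambda_d=0$. The \emph{Gaussian Free Field} (GFF) on $G$
with mass $\mu>0$ is the centered Gaussian vector with covariance
\[
\Sigma=(L+\mu I)^{-1}.
\]
The off-diagonal entries of the precision matrix $\Sinv$ are the negatives of
the edge weights, so an estimate of $\Sinv$ is an estimate of the network.

\subsection{Learning networks from Gaussian Free Fields}
Ghosh, Mukherjee, Tran and Gangopadhyay \cite{GMTG} estimate $\Sinv$ from $n$
independent samples by averaging plane waves with random Gaussian frequencies
of variance $\eta$. Their main result has two parts. On any weighted network,
the error in the normalized Frobenius norm $\frac1d\|\cdot\|_F$ is at most an
explicit multiple of $\sqrt{(\log d)/n}$ \cite[Theorem~3.6]{GMTG}. On $G(d,p)$
above the connectivity threshold, with $\eta=\Theta(p)$, their Theorem~4.1
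states that
\begin{equation}\label{eq:original}
n>\frac{d^6\log d}{(d-1)^2p^2}
\quad\Longrightarrow\quad
\frac1d\|\Shat-\Sinv\|_F\le C\,\frac{d^2}{p^2}\sqrt{\frac{\log d}{n}}
\end{equation}
with probability at least $1-d^{-c}$. We reprove both parts, for the same
estimator. All our references to \cite{GMTG} are to the arXiv version.

\subsection{A survey of related techniques}

\subsubsection{Empirical characteristic functions}
Belomestny, Trabs and Tsybakov \cite{BTT} estimate covariance matrices through
the logarithm of an empirical characteristic function. The estimator of
\cite{GMTG} is of a related kind, and its analysis there proceeds entry by
entry. Bernstein's inequality is applied to real and imaginary parts, the two
tails of the logarithm are treated separately, and a union bound collects the
entries. The error is then carried through a matrix inversion by Woodbury's
identity and a Neumann series bound.

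\subsubsection{Spectra of random graphs}
For $G(d,p)$, the proof in \cite{GMTG} places every nonzero Laplacian eigenvalue
at scale $dp$. It combines Weyl's inequality with the spectral norm bound of Lei
and Rinaldo \cite[Theorem~5.2]{LR}, which rests on the net and discrepancy
method of Kahn and Szemer\'edi. The resulting error $O(\sqrt{dp\log d})$ is
smaller than $dp$ once $dp$ is a sufficiently large multiple of $\log d$. One
could instead invoke the matrix Chernoff inequality \cite[Section~5.3]{Tropp},
which is proved there from Lieb's concavity theorem and misses the connectivity
threshold by a factor of two.

\subsubsection{Forests and effective resistances}
The quantity $d\sum_{j<d}1/\lambda_j$ is the Kirchhoff index, the sum of all
effective resistances. Its asymptotics on $G(d,p)$ were obtained by Boumal and
Cheng \cite{BC} for $dp\gg\log^6d$, and by Sylvester \cite{Syl}, without
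spectral methods, near the connectivity threshold. Alev, Anari, Lau and Oveis
Gharan \cite{AALO} bound resistances in terms of expansion using level sets of
potentials. We need much less than these results. Our Lemma~\ref{lem:forest}
combines two classical facts: the forest expansion of the Laplacian polynomial
\cite{KC}, and the double count behind Foster's theorem \cite{Foster}. The
latter appears in the form we use in Kassel, Kenyon and Wu \cite{KKW}; see also
\cite[Lemma~3.6]{RSW}.

\subsection{Our contributions}
The proof is shortened in two places.

First, a deterministic inequality for the logarithm bounds the error matrix in
terms of its own operator norm and one scalar statistic. This statistic is the
only function of the samples that has to be concentrated. We do so by the
standard bounded differences argument for norms of averages
\cite[Chapter~6]{BLM}, with no union bound over entries.

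Second, the lower end of the spectrum enters the error only through
$\det(I+\eta\Sigma)$, so there is no need to locate individual eigenvalues. A
count of forests bounds this determinant by the sparsest cut, and the size of a
cut in $G(d,p)$ is a binomial variable.

The only theorems quoted in the proof are McDiarmid's inequality and Kirchhoff's
matrix-tree theorem. Apart from the identities in Section~\ref{sec:estimator},
the whole argument is in Sections~\ref{sec:pf-conc}--\ref{sec:pf-er}.

The statements in \cite{GMTG} need two qualifications. The constant in their
Theorem~3.6 must be allowed to grow when $\eta$ is large, and
\eqref{eq:original} cannot hold uniformly over all masses. We prove bounds for
every $\eta$ in the first case and every $\mu$ in the second.
Remarks~\ref{rem:eta} and~\ref{rem:mass} deduce the original statements from
them.

\section{The Fourier analytic estimator}\label{sec:estimator}

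We recall the construction of \cite{GMTG} and verify the identities behind it.
We write $\|\cdot\|_2$ for the operator norm.

\subsection{Estimation of \texorpdfstring{$\Leta$}{L(eta)}}
Fix $\eta>0$ and put $\Leta=(\Sigma+\eta^{-1}I)^{-1}$. Let
$X_1,\dots,X_n\sim\mathcal N(0,\Sigma)$ be the data and
$Y_1,\dots,Y_n\sim\mathcal N(0,\eta I)$ auxiliary vectors, all independent. Set
\[
\varphi_n(t)=\frac1n\sum_{k=1}^n e^{\ii\ip{Y_k}{X_k+t}},
\qquad \varphi(t)=\EE\varphi_n(t).
\]
Integrating first over $X_k$ and then over $Y_k$ gives
\begin{equation}\label{eq:phi}
\varphi(t)=\int_{\RR^d}
e^{\ii\ip yt-\frac12\ip{y}{(\Sigma+\eta^{-1}I)y}}\frac{dy}{(2\pi\eta)^{d/2}}
=c_\eta\,e^{-\frac12\ip{t}{\Leta t}},
\end{equation}
where $c_\eta=\det(I+\eta\Sigma)^{-1/2}$. Since $s\le s^2+\frac14$ for real $s$,
and $e^{-1/8}>\frac12$, it follows that
\begin{equation}\label{eq:cstar}
\varphi(t)\ge c_*:=\tfrac12c_\eta\exp\bigl(-\tfrac12\|\Leta\|_2^2\bigr)
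\qquad\text{for }\|t\|\le1 .
\end{equation}
This is the constant $c_*(\eta)$ of \cite{GMTG}.

Consider the unit vectors $t_{ii}=e_i$ and $t_{ij}=(e_i+e_j)/\sqrt2$ for
$i\ne j$. A symmetric matrix $A$ is determined by its quadratic form at these
points:
\begin{equation}\label{eq:polar}
A_{ii}=\ip{t_{ii}}{At_{ii}},\qquad
A_{ij}=\ip{t_{ij}}{At_{ij}}-\tfrac12A_{ii}-\tfrac12A_{jj}\quad(i\ne j).
\end{equation}
The estimator $\Lhat$ is the symmetric matrix satisfying
\begin{equation}\label{eq:Lhat}
\ip{t_{ij}}{\Lhat t_{ij}}=-2\log\frac{|\varphi_n(t_{ij})|}{|\varphi_n(0)|}
\qquad\text{for all }i,j.
\end{equation}
Expanding by \eqref{eq:polar} gives the entrywise formulas (9) and (10) of
\cite{GMTG}. The logarithms are almost surely finite, because $\ip{Y_1}{X_1}$
has a density conditionally on the vectors other than $X_1$.

\subsection{Estimation of \texorpdfstring{$\Sinv$}{the precision matrix}}
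Let $K=\Sinv+\eta I$. Diagonalizing $\Sigma$ shows that
$\eta I-\Leta=\eta^2K^{-1}$. Accordingly one sets
\[
\widehat K=\eta^2\bigl(\eta I-\Lhat\bigr)^{-1},\qquad \Shat=\widehat K-\eta I .
\]
Each error bound below includes the assertion that this inverse exists.

\section{Theoretical guarantees}

For a confidence parameter $x\ge1$, write
\[
E=\Lhat-\Leta,\qquad
\kappa=\|K\|_2=\lambda_1+\mu+\eta,\qquad
\rho=\frac{\kappa\|E\|_2}{\eta^2},\qquad
\varepsilon=\frac{8x}{c_*\sqrt n}.
\]

\subsection{Concentration of \texorpdfstring{$\Lhat$}{the first estimator}}
The following bound holds for every sample size.

\begin{proposition}\label{prop:conc}
With probability at least $1-e^{-x^2/2}$,
\begin{equation}\label{eq:self}
\frac1d\|E\|_F\le(2+\|E\|_2)\,\varepsilon .
\end{equation}
\end{proposition}

\subsection{The estimation rate on a weighted network}
The passage from \eqref{eq:self} to the precision matrix is deterministic.

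\begin{theorem}\label{thm:general}
For every weighted graph, all $\mu,\eta>0$ and all $n,x\ge1$, both of the
following hold on an event of probability at least $1-e^{-x^2/2}$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then
\[
\frac1d\|\Shat-\Sinv\|_F\le
\frac{(2+\eta)\kappa^2}{\eta^2(1-\rho)}\,\varepsilon .
\]
\item[(ii)] If $(2+\eta)\kappa d\varepsilon/\eta^2\le\frac12$, then
$\rho\le\frac12$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:eta}
Take $x=\sqrt{2c\log d}$ with any $c\ge1$. Then, with probability at least
$1-d^{-c}$, the condition $\rho<1$ implies
\[
\frac1d\|\Shat-\Sinv\|_F\le
C\,\frac{\kappa^2}{\eta^4(1-\rho)}\,\frac1{c_*}\sqrt{\frac{\log d}n},
\qquad C=8\sqrt{2c}\,(2+\eta)\eta^2 .
\]
This is \cite[Theorem~3.6]{GMTG}. The constant is uniform over bounded $\eta$,
which includes $\eta=\Theta(p)$. No constant works uniformly as $\eta\to\infty$;
see Section~\ref{sec:pf-remarks}. The power $\eta^4$ comes from a factor
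$\eta^2$ omitted at the end of the proof of \cite[Theorem~3.1]{GMTG}. Keeping
that factor accounts for our gain of $p^2$ below.
\end{remark}

\section{Generative models: Erd\H{o}s--R\'enyi random graphs}

\subsection{Recovery above the connectivity threshold}
Now let $G\sim G(d,p)$, with unit weights, and sample the field conditionally on
$G$. Probabilities refer to the graph and the samples together.

\begin{theorem}\label{thm:er}
Fix $\gamma\in(0,1]$ and $B\ge1$. There are $c,C,d_0>0$, depending only on
$\gamma$ and $B$, such that the following hold whenever
$p\ge(1+\gamma)(\log d)/d$ and $p/B\le\eta\le Bp$.
\begin{enumerate}
\item[(i)] Let $\mu>0$ and $x\ge1$, and put
$H=(1+p/\mu)^{1/2}\bigl(1+\mu/(dp)\bigr)^2$. If $n\ge(CHx)^2d^4p^{-2}$, then with
probability at least $1-e^{-x^2/2}-18d^{-\gamma/2}$,
\[
\frac1d\|\Shat-\Sinv\|_F\le CHx\,\frac{d^2}{\sqrt n}.
\]
\item[(ii)] If $p/B\le\mu\le Bdp$, $d\ge d_0$ and $n\ge d^4p^{-2}\log d$, then
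with probability at least $1-d^{-c}$,
\[
\frac1d\|\Shat-\Sinv\|_F\le d^2\sqrt{\frac{\log d}{n}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:mass}
Part (ii) implies \eqref{eq:original}, with $C=1$. For a suitable $B$, its range
of masses contains any fixed $\mu>0$. This range is also the one tacitly used in
\cite{GMTG}, where the term $\eta/\mu$ contributed by $\lambda_d=0$ is treated
as $O(1)$, and $\kappa$ as $O(dp)$. Some restriction is needed: with constants
independent of $\mu$, \eqref{eq:original} fails both as $\mu\to0$ and as
$\mu\to\infty$; see Section~\ref{sec:pf-remarks}.
\end{remark}

\begin{remark}\label{rem:below}
In \cite{GMTG} the connected regime is written as $p=\Omega((\log d)/d)$. If
$1/B\le\mu\le Bdp$, then (ii) holds even for $p\ge a(\log d)/d$ with an
arbitrary $a>0$, the constants now depending on $a$ and $B$. This too is proved
in Section~\ref{sec:pf-remarks}.
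\end{remark}

\subsection{Cuts in place of eigenvalues}
Let $w(S,S^c)$ be the total weight of the edges between a vertex set $S$ and its
complement, and let
\[
q(G)=\min_{0<|S|<d}\frac{w(S,S^c)}{|S|\,|S^c|}.
\]
The next two lemmas supply everything we need about the graph.

\begin{lemma}\label{lem:forest}
Every connected weighted graph satisfies
\[
\sum_{j<d}\frac1{\lambda_j}\le\frac{d-1}{d\,q(G)},
\qquad\text{and hence}\qquad
c_\eta^{-2}\le\Bigl(1+\frac\eta\mu\Bigr)e^{\eta/q(G)} .
\]
\end{lemma}

\begin{lemma}\label{lem:cuts}
For each $\gamma\in(0,1]$ there is $\theta>0$ such that, whenever
$p\ge(1+\gamma)(\log d)/d$, the graph $G\sim G(d,p)$ satisfies $q(G)\ge\theta p$
and $\lambda_1\le8dp$ with probability at least $1-18d^{-\gamma/2}$.
\end{lemma}

\section{Detailed proofs of theoretical results}

\subsection{Proof of Proposition~\ref{prop:conc}}\label{sec:pf-conc}
We use McDiarmid's inequality \cite{McD}: if a function $W$ of $n$ independent
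variables changes by at most $\delta$ when one variable is changed, then
$\PP(W>\EE W+s)\le\exp(-2s^2/(n\delta^2))$ for all $s>0$.

\begin{proof}
For $a,b>0$ and $u=|\log(a/b)|$ we have
\begin{equation}\label{eq:log}
u\le(1+u)\bigl(|a-1|+|b-1|\bigr).
\end{equation}
Indeed, we may assume $a\le b$, and then
$\frac u{1+u}\le1-e^{-u}=(1-a)+\frac ab(b-1)$.

Put $z(t)=|\varphi_n(t)-\varphi(t)|$. For $t=t_{ij}$, take
$a=|\varphi_n(t)|/\varphi(t)$ and $b=|\varphi_n(0)|/\varphi(0)$. By
\eqref{eq:phi} and \eqref{eq:Lhat}, $2u=|\ip t{Et}|\le\|E\|_2$. Thus
\eqref{eq:log} and \eqref{eq:cstar} give
$|\ip t{Et}|\le(2+\|E\|_2)(z(t)+z(0))/c_*$. By \eqref{eq:polar}, for all $i,j$,
\[
|E_{ij}|\le\frac{2+\|E\|_2}{c_*}\,Z_{ij},\qquad
Z_{ij}:=z(t_{ij})+\tfrac12z(e_i)+\tfrac12z(e_j)+2z(0).
\]
It remains to bound $W=\frac1d\|Z\|_F$. Each $\varphi_n(t)$ is an average of $n$
independent variables of modulus one. Hence $\EE z(t)^2\le1/n$, and changing one
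pair $(X_k,Y_k)$ changes $z(t)$ by at most $2/n$. The coefficients in $Z_{ij}$
sum to $4$, so $\EE W^2\le16/n$, and changing one pair changes $W$ by at most
$8/n$. By McDiarmid's inequality, $W\le4(1+x)/\sqrt n\le8x/\sqrt n$ with
probability at least $1-e^{-x^2/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Since $\kappa\ge\eta$, we have $\|E\|_2\le\eta\rho$. On the event
\eqref{eq:self}, therefore,
\begin{equation}\label{eq:EF}
\|E\|_F\le(2+\eta)\,d\varepsilon\max(1,\rho).
\end{equation}
If $\rho<1$, all eigenvalues of $\eta I-\Lhat=\eta^2K^{-1}-E$ are at least
$(1-\rho)\eta^2/\kappa$. So $\widehat K$ exists and
$\|\widehat K\|_2\le\kappa/(1-\rho)$. The identity
\begin{equation}\label{eq:resolvent}
\Shat-\Sinv=\widehat K\bigl(K^{-1}-\widehat K^{-1}\bigr)K
=\eta^{-2}\widehat KEK
\end{equation}
and \eqref{eq:EF} now give (i). Under the hypothesis of (ii), \eqref{eq:EF}
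yields $\rho\le\kappa\|E\|_F/\eta^2\le\frac12\max(1,\rho)$, which forces
$\rho\le\frac12$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:forest} and~\ref{lem:cuts}}
For a forest $F$, let $w(F)$ be the product of its edge weights. Kirchhoff's
matrix-tree theorem (see \cite[Chapter~VI]{Tutte}) states that deleting the row
and column of one vertex from a weighted Laplacian leaves a matrix of
determinant $\sum_Tw(T)$, the sum being over spanning trees.

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Join a new vertex to every vertex of $G$ by an edge of weight $y>0$. A spanning
tree of the new graph amounts to a spanning forest of $G$ with one marked vertex
in each component. The matrix-tree theorem thus gives
\[
y\prod_{j<d}(\lambda_j+y)=\det(L+yI)=\sum_Fw(F)\prod_{S}y|S|,
\]
where $F$ runs over the spanning forests of $G$, and $S$ over the vertex sets of
the components of $F$. Let $\tau$ be the total weight of the spanning trees of
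$G$. Let $\mathcal F_2$ be the set of spanning forests $F$ with exactly two
components, whose vertex sets we call $S_F$ and $S_F^c$. Dividing the
coefficient of $y^2$ by that of $y$, we get
\[
\sum_{j<d}\frac1{\lambda_j}
=\frac1{d\tau}\sum_{F\in\mathcal F_2}w(F)\,|S_F|\,|S_F^c|
\le\frac1{d\tau\,q(G)}\sum_{F\in\mathcal F_2}w(F)\,w(S_F,S_F^c).
\]
The last sum equals $(d-1)\tau$: adding to $F$ an edge between its components
produces a spanning tree, and each spanning tree arises in $d-1$ ways. This
proves the first claim. The second follows from
$c_\eta^{-2}=\prod_{j\le d}\bigl(1+\eta/(\lambda_j+\mu)\bigr)$ and $1+s\le e^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
We use the usual union bound over cuts. Choose $\theta\in(0,1)$ so small that
$(1+\gamma)(1-\theta+\theta\log\theta)\ge1+\gamma/2$. If $|S|=s\le d/2$, then
$N=w(S,S^c)$ is binomial with $m=s(d-s)$ trials, and Markov's inequality gives
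\[
\PP(N\le\theta pm)\le\theta^{-\theta pm}\,\EE\theta^N
\le e^{-pm(1-\theta+\theta\log\theta)}
\le\bigl(d^{-1-\gamma/2}\,d^{2s/d}\bigr)^s .
\]
By convexity of $v\mapsto d^v$ on $[0,1]$, we have $d^{2s/d}\le1+2s\le3s$. There
are at most $(ed/s)^s$ sets of size $s$, so
\[
\PP\bigl(q(G)<\theta p\bigr)
\le\min\Bigl\{1,\sum_{s\ge1}\bigl(3e\,d^{-\gamma/2}\bigr)^s\Bigr\}
\le6e\,d^{-\gamma/2}.
\]
Similarly, each degree $D_i$ satisfies $\EE e^{D_i}\le e^{(e-1)dp}\le e^{2dp}$,
whence
\begin{equation}\label{eq:degree}
\PP\Bigl(\max_iD_i>2dp+2\log d\Bigr)\le1/d .
\end{equation}
Finally $\lambda_1\le2\max_iD_i$, the largest absolute row sum of $L$. The lemma
follows since $\log d\le dp$ and $6e+1<18$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:er}}\label{sec:pf-er}
\begin{proof}
Condition on a graph satisfying the conclusions of Lemma~\ref{lem:cuts}; it is
connected because $q(G)>0$. By Lemma~\ref{lem:forest} and
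$\|\Leta\|_2\le\eta\le Bp\le B$,
\[
\frac1{c_*}\le2\Bigl(1+\frac{Bp}{\mu}\Bigr)^{1/2}e^{B/(2\theta)+B^2/2},
\qquad
\frac\kappa\eta\le B(8+B)\,d\,\Bigl(1+\frac\mu{dp}\Bigr).
\]
So there is $C=C(\gamma,B)$ such that
\[
\frac{(2+\eta)\kappa d\varepsilon}{\eta^2}\le\frac{CHx\,d^2}{2p\sqrt n},
\qquad
\frac{(2+\eta)\kappa^2\varepsilon}{\eta^2}\le\frac{CHx\,d^2}{2\sqrt n}.
\]
The sample size in (i) makes the first quantity at most $\frac12$, and
Theorem~\ref{thm:general} then proves (i).

In (ii) we have $H\le(1+B)^{5/2}$. Apply (i) with $x=\sqrt{\log d}/(CH)$, which
is at least $1$ for large $d$. The failure probability is at most
$d^{-1/(2C^2H^2)}+18d^{-\gamma/2}$. This is at most $d^{-c}$ for all $d\ge d_0$,
with suitable $c,d_0$ depending only on $\gamma$ and $B$.
\end{proof}

\subsection{Proofs of the remarks}\label{sec:pf-remarks}
The theorems are now proved, and nothing above depends on this subsection.

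\subsubsection{Large $\eta$ (Remark~\ref{rem:eta})}
Fix $G$, $\mu$ and $\eta$, and let $n\to\infty$. Almost surely $\rho\to0$ and
$\widehat K\to K$. As $\|\eta K^{-1}\|_2<1$, \eqref{eq:resolvent} eventually
gives $\|\Shat-\Sinv\|_F\ge|E_{11}|$. By the delta method, $\sqrt n\,E_{11}$
converges in law to a centered Gaussian of variance
\[
\sigma^2=4\operatorname{Var}\Bigl(\frac{\cos\ip{Y_1}{X_1+e_1}}{\varphi(e_1)}
-\frac{\cos\ip{Y_1}{X_1}}{\varphi(0)}\Bigr).
\]
Now let $\eta\to\infty$. Since $\EE\cos\ip{Y_1}{v}=e^{-\eta\|v\|^2/2}$ for fixed
$v$, the covariance matrix of the two cosines tends to $\frac12I$. Moreover
$\varphi\le c_\eta\le2c_*e^{(\lambda_1+\mu)^2/2}$, so $c_*\sigma$ stays bounded
away from zero. With $C$ independent of $\eta$, the bound in
Remark~\ref{rem:eta} would require $c_*\sqrt n\,|E_{11}|=O(\eta^{-2})$, an event
whose limiting probability tends to zero. \qed

\subsubsection{Extreme masses (Remark~\ref{rem:mass})}
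Suppose that \eqref{eq:original} holds with constants independent of $\mu$. Take
$\eta=p=\frac12$ and a large $d$ with $1-d^{-c}>\frac12$. Fix an admissible $n$
so large that \eqref{eq:original} gives $\|\Shat-\Sinv\|_F<\frac12$. Rounding
the off-diagonal entries of $\Shat$ then recovers $G$ with probability above
$\frac12$, for every $\mu$.

As $\mu\to\infty$, the law of $(\sqrt\mu X_k)_{k\le n}$ given $G$ converges in
total variation to a standard Gaussian law. As $\mu\to0$, note that the
estimator uses only the vectors $Y_k$ and the phases $e^{\ii\ip{Y_k}{X_k}}$. The
component of $X_k$ along the constant unit vector is $\mathcal N(0,1/\mu)$,
independently of $G$ and of its other components. Hence, given $G$ and the
$Y_k$, the phases converge in total variation to independent uniform phases. In
either limit the input of the estimator becomes independent of $G$, so the
probability of recovery is at most $2^{-\binom d2}+o(1)$. This is a
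contradiction. \qed

\subsubsection{Below the connectivity threshold (Remark~\ref{rem:below})}
It suffices to show that $\lambda_1=O(dp)$ and $c_\eta^{-2}=O(1)$ outside an
event of polynomially small probability, since Section~\ref{sec:pf-er} uses
nothing else about the graph. The first bound follows from \eqref{eq:degree}.
For the second we keep only the edges at one vertex $i$, as in Rayleigh's
monotonicity principle:
\[
\ip f{\Sinv f}\ge\mu f_i^2+\sum_{j\sim i}\bigl((f_i-f_j)^2+\mu f_j^2\bigr)
\ge\frac{\mu}{1+\mu}(1+D_i)f_i^2 .
\]
Taking $f=\Sigma e_i$ gives $\Sigma_{ii}\le(1+B)/(1+D_i)$. Also
\[
\PP(1+D_i\le dp/4)\le e^{dp/4}\,\EE e^{-1-D_i}\le e^{-dp/3}.
\]
By Markov's inequality at most $1/p$ vertices satisfy $1+D_i\le dp/4$, except
with probability at most $dp\,e^{-dp/3}\le6d^{-a/6}$. In that case
$\tr\Sigma\le5(1+B)/p$, and so
$c_\eta^{-2}\le e^{\eta\tr\Sigma}\le e^{5B(1+B)}$. \qed

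\end{document}
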